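# A Short Proof of a Strong Convergence Theorem for Maximal Monotone Operators, Weak Relatively Nonexpansive Mappings and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Nammanee, Suantai, and Cholamjiak on the shrinking projection method. The method seeks a common solution, assumed to exist, of finitely many maximal monotone inclusions, a monotone equilibrium problem satisfying the usual conditions, and countably many fixed point problems for weak relatively nonexpansive mappings. The errors are assumed to tend to zero. Our convergence proof works from the definitions and two algebraic identities. It holds in every smooth and uniformly convex Banach space, and it requires only that no sequence of resolvent parameters tend to zero. An application to convex minimization is included.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed, and convex. We write $\langle x,x^*\rangle$ for the duality pairing and $\operatorname{Fix}(T)$ for the set of fixed points of a mapping $T$. An operator $A:E\to2^{E^*}$ with graph $G(A)$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for all $(x,x^*),(y,y^*)\in G(A)$. It is *maximal monotone* if, in addition, no pair can be added to $G(A)$ without destroying this property.

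The classical way to find a point of $A^{-1}0=\{z:0\in Az\}$ is the proximal point algorithm of Martinet [1] and Rockafellar [2],

$$x_{n+1}=J_{\lambda_nA}x_n, \tag{1.1}$$

where $J_{\lambda A}$ is the resolvent of $A$. In a Hilbert space it converges weakly when $A^{-1}0\neq\emptyset$ and $\liminf_n\lambda_n>0$. Banach space versions were studied by Kamimura et al. [3].

The equilibrium problem [4] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of

$$\operatorname{EP}(F)=\{x\in C:F(x,y)\ge0\ \text{ for all }y\in C\}. \tag{1.2}$$

The usual conditions on $F$ are that, for all $x,y,z\in C$,

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Takahashi et al. [5] obtained strong convergence by projecting the starting point onto a decreasing sequence of convex sets. Takahashi and Zembayashi [6] applied this *shrinking projection method* to equilibrium problems in Banach spaces, and Sabach [7] studied projection methods for products of resolvents with errors. In 2012, Nammanee et al. [8] considered the following scheme, whose notation is recalled in Section 2:

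$$
\begin{aligned}
&x_1\in C_1=C,\\
&y_n=J_{\lambda_n^NA_N}\circ\cdots\circ J_{\lambda_n^1A_1}(x_n+e_n),\\
&u_n=T_{r_n}y_n,\\
&C_{n+1}=\Big\{z\in C_n:\sup_{i\ge1}\phi(z,T_iu_n)\le\phi(z,x_n+e_n)\Big\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_1,\qquad n\ge1.
\end{aligned}\tag{1.3}
$$

Here the $A_k$ are maximal monotone, $F$ satisfies (A1)–(A4), the $T_i$ are weak relatively nonexpansive, $e_n\to0$, and a common solution exists. They proved strong convergence when $E$ is uniformly smooth and uniformly convex, $\liminf_n\lambda_n^k>0$ for each $k$, and $\liminf_nr_n>0$ [8, Theorem 3.1]. Their proof has eight steps and rests on eight quoted lemmas. A recent proof for a related scheme [9] follows much the same pattern.

Two general tools are available for shortening such arguments. Kimura and Takahashi [10] identify the limit of the iterates with the projection onto $\bigcap_nC_n$, using a theorem of Ibaraki et al. [11] on Mosco convergence. Aoyama et al. [12] handle compositions through their theory of strongly relatively nonexpansive sequences. Both tools depend on the theory of generalized projections or resolvents developed beforehand.

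In this paper we prove the theorem of [8] in three steps, without these theories. A midpoint identity gives the convergence of $\{x_n\}$. One inequality for each resolvent does the rest. Tested at a common solution, it forces all intermediate iterates to have the same limit. Tested at an arbitrary point, it shows that this limit is a solution. Since no residual has to be estimated in the norm of $E^*$, uniform smoothness can be replaced by smoothness. The lower limits of the parameters can also be replaced by upper limits.

From [10] we take the ideas of working with $\bigcap_nC_n$ and of verifying a constraint along a subsequence only. The telescoping in Step 1 is the familiar device behind composition results such as those of [12]. The origins of the lemmas are indicated below, and all of them are proved in full.

## 2. Preliminaries and Lemmas

Throughout, $E$ is smooth and uniformly convex. *Smoothness* means that each $x\in E$ has exactly one functional $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Every uniformly smooth space is smooth [13]. *Uniform convexity* means that $\|a_n-b_n\|\to0$ whenever $a_n,b_n$ are unit vectors with $\|a_n+b_n\|\to2$. Put

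$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{2.1}$$

Then $\phi(x,x)=0$, and $\phi$ is continuous in its first variable. It is also continuous in the second:

$$z_n\to z\quad\Longrightarrow\quad\phi(v,z_n)\to\phi(v,z)\quad\text{for every }v\in E. \tag{2.2}$$

Indeed, any weak\* cluster point $z^*$ of the bounded sequence $\{Jz_n\}$ satisfies $\|z^*\|\le\|z\|$ and $\langle z,z^*\rangle=\|z\|^2$, so $z^*=Jz$. Thus $Jz_n\to Jz$ in the weak\* topology.

Expanding (2.1) gives the midpoint identity and the three-point identity (for the latter, compare [14]):

$$\Delta(a,b):=\|a\|^2+\|b\|^2-\tfrac12\|a+b\|^2=\phi(a,c)+\phi(b,c)-2\phi\Big(\frac{a+b}2,c\Big), \tag{2.3}$$

$$2\langle z-v,Jx-Jz\rangle=\phi(v,x)-\phi(v,z)-\phi(z,x). \tag{2.4}$$

If $\phi(\cdot,x)$ has a unique minimizer on a set $K$, we denote it by $\Pi_Kx$. This is the *generalized projection* of Alber [15].

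A mapping $T:C\to C$ is *weak relatively nonexpansive* [16] if it has two properties:

- $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(T)$ and $x\in C$;
- if $z_n\in C$, $z_n\to z$, and $z_n-Tz_n\to0$, then $z\in\operatorname{Fix}(T)$.

Let $A$ be maximal monotone, let $F$ satisfy (A1)–(A4), and let $\lambda,r>0$ and $x\in E$. The *resolvents* $J_{\lambda A}x\in E$ and $T_rx\in C$ are the unique solutions $z$ of, respectively,

$$\lambda^{-1}(Jx-Jz)\in Az, \tag{2.5}$$

$$rF(z,v)+\langle z-v,Jx-Jz\rangle\ge0\quad\text{for all }v\in C. \tag{2.6}$$

Their existence and uniqueness are classical; see [17] for (2.5) and [4, 18] for (2.6). These facts serve only to give meaning to the notation in (1.3). The convergence proof applies to any points satisfying (2.5) and (2.6).

The first lemma is a standard reformulation of uniform convexity. Its assertion about $\phi$ is due to Kamimura and Takahashi [19].

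**Lemma 2.1.** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $E$, one of which is bounded. If $\Delta(a_n,b_n)\to0$ or $\phi(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$.*

*Proof.* The triangle inequality and (2.3) with $c=b$ give

$$\tfrac12(\|a\|-\|b\|)^2\le\Delta(a,b)\le\phi(a,b).$$

So in either case $\Delta(a_n,b_n)\to0$ and $\|a_n\|-\|b_n\|\to0$. If the conclusion fails, we may pass to a subsequence with $\|a_n-b_n\|\ge\varepsilon>0$ and $\|a_n\|,\|b_n\|\to\rho$. Then $\rho>0$ and $\|a_n+b_n\|\to2\rho$. Uniform convexity, applied to $a_n/\|a_n\|$ and $b_n/\|b_n\|$, yields $\|a_n-b_n\|\to0$, a contradiction. □

The next lemma contains the case of [11] that we need. Its proof is the parallelogram argument for nearest points in Hilbert spaces, with (2.3) in place of the parallelogram law.

**Lemma 2.2.** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $E$ with $K=\bigcap_nK_n\ne\emptyset$. Let $x\in E$ and $d_n=\inf_{K_n}\phi(\cdot,x)$. If $z_n\in K_n$ and $\phi(z_n,x)-d_n\to0$, then $\Pi_Kx$ exists and $z_n\to\Pi_Kx$. In particular, $\Pi_Kx$ exists for every nonempty closed convex set $K$.*

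*Proof.* The numbers $d_n$ increase to a limit $d\le\inf_K\phi(\cdot,x)<\infty$. Hence $\phi(z_n,x)\to d$, and $\{z_n\}$ is bounded by (2.1). For $m\ge n$, the midpoint of $z_n$ and $z_m$ lies in $K_n$, so (2.3) gives

$$0\le\Delta(z_n,z_m)\le\phi(z_n,x)+\phi(z_m,x)-2d_n\to0\quad(m\ge n\to\infty).$$

By Lemma 2.1, $\{z_n\}$ is a Cauchy sequence. Its limit $q$ lies in $K$ and satisfies $\phi(q,x)=d$, so $q$ minimizes $\phi(\cdot,x)$ on $K$. If $q'$ is another minimizer, then (2.3) gives $\Delta(q,q')\le d+d-2d=0$, and $q'=q$ by Lemma 2.1. For the last assertion, take $K_n=K$ and any minimizing sequence. □

The last lemma is the basic estimate for proximal steps (compare [14, 18]). We keep the test point $v$ arbitrary, so that the estimate can be used twice.

**Lemma 2.3.** *If $z=J_{\lambda A}x$ and $(v,v^*)\in G(A)$, then*

$$2\lambda\langle z-v,v^*\rangle+\phi(z,x)\le\phi(v,x)-\phi(v,z). \tag{2.7}$$

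*If $z=T_rx$ and $v\in C$, then*

$$2rF(v,z)+\phi(z,x)\le\phi(v,x)-\phi(v,z). \tag{2.8}$$

*Proof.* In the first case, (2.5) and monotonicity give $\lambda\langle z-v,v^*\rangle\le\langle z-v,Jx-Jz\rangle$. In the second, (A2) and (2.6) give $rF(v,z)\le-rF(z,v)\le\langle z-v,Jx-Jz\rangle$. Now apply (2.4). □

## 3. Strong Convergence Theorems

The following theorem contains [8, Theorem 3.1], where (A1)–(A4) are standing assumptions.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth and uniformly convex Banach space $E$. Let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone, let $F:C\times C\to\mathbb R$ satisfy* (A1)–(A4), *and let $T_i:C\to C$ $(i\ge1)$ be weak relatively nonexpansive. Suppose that*

$$\mathcal F:=\bigcap_{k=1}^NA_k^{-1}0\ \cap\ \bigcap_{i=1}^\infty\operatorname{Fix}(T_i)\ \cap\ \operatorname{EP}(F)\ne\emptyset.$$

*Let $e_n\to0$ in $E$, and let $\lambda_n^k$ and $r_n$ be positive numbers with*

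$$\limsup_{n\to\infty}\lambda_n^k>0\quad(1\le k\le N),\qquad\limsup_{n\to\infty}r_n>0. \tag{3.1}$$

*Then the sequence $\{x_n\}$ in* (1.3) *is well defined and converges strongly to $\Pi_{\mathcal F}x_1$.*

*Proof.* Name the points computed in the $n$th iteration as follows:

$$w_n^0=x_n+e_n,\qquad w_n^k=J_{\lambda_n^kA_k}w_n^{k-1}\quad(1\le k\le N),\qquad w_n^{N+1}=T_{r_n}w_n^N=u_n.$$

**Step 1.** *The set $D=\bigcap_nC_n$ contains $\mathcal F$, and $x_n\to q:=\Pi_Dx_1$.*

Suppose that $x_n$ is defined and that $C_n$ is a closed convex set containing $\mathcal F$, as is the case for $n=1$. Let $p\in\mathcal F$. Apply (2.7) with $(v,v^*)=(p,0)$ to the first $N$ resolvents. Apply (2.8) with $v=p$ to the last one, noting that $F(p,u_n)\ge0$. Adding these inequalities and using $\phi(p,T_iu_n)\le\phi(p,u_n)$, we obtain

$$0\le\sum_{k=1}^{N+1}\phi(w_n^k,w_n^{k-1})\le\phi(p,w_n^0)-\phi(p,T_iu_n)\qquad(i\ge1). \tag{3.2}$$

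Thus $\mathcal F\subset C_{n+1}$. Each function $\phi(\cdot,T_iu_n)-\phi(\cdot,w_n^0)$ is continuous and affine, so $C_{n+1}$ is closed and convex. By Lemma 2.2, $x_{n+1}$ exists, which completes the induction. Since $x_n$ minimizes $\phi(\cdot,x_1)$ on $C_n$, the same lemma gives $x_n\to\Pi_Dx_1$.

**Step 2.** *$T_iu_n\to q$ for every $i$, and $w_n^k\to q$ for $0\le k\le N+1$.*

Clearly $w_n^0\to q$. Since $q\in C_{n+1}$ for all $n$, (2.2) gives

$$\phi(q,T_iu_n)\le\phi(q,w_n^0)\to0,$$

and so $T_iu_n\to q$ by Lemma 2.1. Fix $p\in\mathcal F$. By (2.2), the right side of (3.2) tends to $\phi(p,q)-\phi(p,q)=0$. Hence $\phi(w_n^k,w_n^{k-1})\to0$ for each $k\ge1$. Lemma 2.1, applied for $k=1,\dots,N+1$ in turn, yields $w_n^k\to q$.

**Step 3.** *$q\in\mathcal F$.*

Since $u_n\to q$ and $T_iu_n\to q$, we have $q\in\operatorname{Fix}(T_i)$ for every $i$. By Step 2 and (2.2),

$$\varepsilon_n^k(v):=\phi(v,w_n^{k-1})-\phi(v,w_n^k)\to0\qquad(v\in E,\ 1\le k\le N+1).$$

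Lemma 2.3 gives

$$\langle w_n^k-v,v^*\rangle\le\frac{\varepsilon_n^k(v)}{2\lambda_n^k}\quad\big((v,v^*)\in G(A_k)\big),\qquad F(v,u_n)\le\frac{\varepsilon_n^{N+1}(v)}{2r_n}\quad(v\in C).$$

In each inequality, let $n\to\infty$ along a subsequence on which the denominator stays away from zero; one exists by (3.1). Using (A4) in the second inequality, we find

$$\langle q-v,v^*\rangle\le0\quad\big((v,v^*)\in G(A_k)\big),\qquad F(v,q)\le0\quad(v\in C). \tag{3.3}$$

The first inequality says that $G(A_k)\cup\{(q,0)\}$ is monotone, so $0\in A_kq$ by maximality. To the second we apply Minty's argument, as in [4]. For $y\in C$ and $0<t<1$, put $v_t=ty+(1-t)q$. By (A1), (A4), and (3.3),

$$0=F(v_t,v_t)\le tF(v_t,y)+(1-t)F(v_t,q)\le tF(v_t,y).$$

Then (A3) gives $F(q,y)\ge0$. Hence $q\in\operatorname{EP}(F)$, and so $q\in\mathcal F$.

Finally, $q$ is the unique minimizer of $\phi(\cdot,x_1)$ on $D$, and $q\in\mathcal F\subset D$. Therefore $q=\Pi_{\mathcal F}x_1$. □

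We next apply the theorem to convex minimization.

**Theorem 3.2.** *Let $E$, $C$, $F$, $T_i$, $e_n$, $\lambda_n^k$, and $r_n$ be as in Theorem 3.1. Let $f_1,\dots,f_N:E\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and suppose that*

$$\mathcal F:=\bigcap_{k=1}^N\operatorname{argmin}f_k\ \cap\ \bigcap_{i=1}^\infty\operatorname{Fix}(T_i)\ \cap\ \operatorname{EP}(F)\ne\emptyset.$$

*In* (1.3), *take $y_n=z_n^N$, where $z_n^0=x_n+e_n$ and*

$$z_n^k=\operatorname*{argmin}_{y\in E}\Big\{f_k(y)+\frac{\|y\|^2}{2\lambda_n^k}-\frac{\langle y,Jz_n^{k-1}\rangle}{\lambda_n^k}\Big\}\qquad(1\le k\le N). \tag{3.4}$$

*Then $\{x_n\}$ converges strongly to $\Pi_{\mathcal F}x_1$.*

*Proof.* The subdifferential of a proper lower semicontinuous convex function $f$ is maximal monotone [20], and its zeros are the minimizers of $f$. If $z=J_{\lambda\partial f}x$, then $f(y)\ge f(z)+\lambda^{-1}\langle y-z,Jx-Jz\rangle$ for all $y\in E$. By (2.4), this reads

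$$f(y)+\frac{\phi(y,x)}{2\lambda}\ge f(z)+\frac{\phi(z,x)}{2\lambda}+\frac{\phi(y,z)}{2\lambda}.$$

Lemma 2.1 shows that $\phi(y,z)>0$ for $y\ne z$, so $z$ is the unique minimizer of the left side. Hence $z_n^k=J_{\lambda_n^k\partial f_k}z_n^{k-1}$, and Theorem 3.1 applies. □

The linear term in (3.4) has a minus sign, in agreement with [8, (3.40)]. The plus sign in [8, (3.38) and (3.42)] appears to be a misprint.

In a Hilbert space, $J$ is the identity and $\phi(x,y)=\|x-y\|^2$, which gives the following consequence.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 or Theorem 3.2, if $E$ is a real Hilbert space, then $\{x_n\}$ converges strongly to the point of $\mathcal F$ nearest to $x_1$.*

*Remark 3.4.* Compared with [8], the proof dispenses with the following ingredients:

- the variational characterization of $\Pi_K$ and its Pythagorean inequality;
- the closedness and convexity of $\operatorname{Fix}(T_i)$, $A_k^{-1}0$, and $\operatorname{EP}(F)$;
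- the Yosida approximation and the uniform continuity of $J$;
- a separate estimate for each factor of the composition;
- a separate argument identifying the limit.

Nor does it use Mosco convergence, weak limits of the iterates, or a composition theorem, on which an approach through [10–12] would rely.

*Remark 3.5.* Neither condition in (3.1) can be omitted. Take $E=C=\mathbb R$, $N=1$, $T_i=I$, and $x_1=1$, with either of the following choices:

- $A_1=I$, $F=0$, $r_n=1$, and $e_n=\lambda_n^1\to0$;
- $A_1=0$, $F(x,y)=x(y-x)$, $\lambda_n^1=1$, and $e_n=r_n\to0$.

In both cases $\mathcal F=\{0\}$. However, $x_n=1$ gives $u_n=(1+e_n)/(1+e_n)=1$, so $1\in C_{n+1}$ and $x_{n+1}=1$. The sequence is therefore constantly equal to $1$.
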